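# Distributed SDDM Solvers with Polynomially Fewer Rounds at High Precision

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the number of CONGEST rounds needed to solve a system in a symmetric diagonally dominant M-matrix (SDDM) grows with the precision. The matrix has polynomially bounded integer entries, and its graph is the network, with $n$ nodes and diameter $D$. The precision is $B=\lceil\log_2(1/\epsilon)\rceil\le n^{O(1)}$. The best published bound in these parameters is $n^{o(1)}(\sqrt n+D)B$. We give a randomized solver that takes
$$n^{o(1)}\big(\sqrt n\,B^{3/4}+n^{1/3}B+\min\{DB,n\}\big)$$
rounds. This is polynomially smaller when $B\ge n^{\Omega(1)}$ and $D\le n^{1/2-\Omega(1)}$. It also solves systems with polynomially bounded integer data exactly in $n^{4/3+o(1)}$ rounds.

After $n^{1+o(1)}$ rounds of preprocessing, each right-hand side takes $n^{o(1)}(D+\sqrt{nB}+n^{1/3}B)$ rounds. For $D$ and $B$ at least a large multiple of $\log n$, we prove this optimal up to $n^{o(1)}$ when $B\le n^{1/3}$. We also prove that, without preprocessing, the term $DB$ is necessary up to logarithms when $DB^3\le n^{2/3}$.

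## 1 Introduction

Symmetric diagonally dominant systems arise in discretized elliptic equations, network flow algorithms and learning on graphs. When the data belong to the nodes of a network, communication is a principal cost of solving them.

In the sequential setting, Spielman and Teng [2] gave the first nearly-linear time solver, and later work reduced its logarithmic factors [3, 4]. In the parallel setting, Peng and Spielman [5] obtained polylogarithmic depth from a chain of approximate inverses. Kyng et al. [6] did so from a chain of Schur complements.

Tutunov, Bou Ammar and Jadbabaie [1] distributed the Peng–Spielman solver. They obtain $O(n^2\log\kappa\log\frac1\epsilon)$ time steps with full communication, and $O((\alpha\kappa/R+\alpha Rd_{\max})\log\frac1\epsilon)$ with $R$-hop communication. Here $\kappa$ is the condition number, $d_{\max}$ is the maximum degree, and $\alpha$ bounds the size of an $R$-hop neighborhood.

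Later work counts rounds in the CONGEST model. Forster et al. [7] proved an upper bound of $n^{o(1)}(\sqrt n+D)\log\frac1\epsilon$ and a lower bound of $\tilde\Omega(\sqrt n+D)$. Anagnostides et al. [8] replaced $\sqrt n+D$ by the shortcut quality when the topology is known. Forster and de Vos [9] treated the broadcast congested clique. All of these solvers repeat a low-accuracy solve, and so multiply its whole cost by $\log\frac1\epsilon$. For general positive definite systems accessed by matrix-vector products, this factor is necessary [10]. The distributed lower bounds of [7, 8], however, do not grow with the precision.

**Contributions:** We show that the product $\sqrt n\log\frac1\epsilon$ is avoidable. The table assumes polynomially bounded integer matrices and $B\le n^{O(1)}$, and omits $n^{o(1)}$ factors. The new lower bounds need $D\ge C\log n$ and $C\log n\le B\le n$ for a large constant $C$.

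| Task | From [7] | New upper bound | New lower bound |
|---|---|---|---|
| One system | $(\sqrt n+D)B$ | $\sqrt nB^{3/4}+n^{1/3}B+\min\{DB,n\}$ | $\sqrt{nB}$; also $DB$ if $DB^3\le n^{2/3}$ |
| One right-hand side, after preprocessing | $(\sqrt n+D)B$ | $D+\sqrt{nB}+n^{1/3}B$ | $D+\sqrt{nB}$ |
| Exact solution, bounded integer data | $n^{3/2}+nD$ | $n^{4/3}$ | $n$ |

Our algorithms use only one-hop messages of $O(\log n)$ bits. As in [7, 8], and unlike in [1], they are randomized and local computation is not charged. For $\epsilon=1/\mathrm{poly}(n)$ they match [7] up to $n^{o(1)}$ and do not improve on it.

The gain comes from pipelining. A path of length $\ell$ delivers $\ell$ bits about as fast as it delivers one, yet iterative refinement pays its full delay for every $O(\log n)$ bits of the answer. For each scale $\ell$ we find a separator of about $n/\ell$ nodes and store a dense inverse on it, accurate to about $\ell/h$ bits. Every scale then costs about $h$ rounds per bit.

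The elimination scheme is nested dissection [16], and the solver of [7, 8] is our low-accuracy subroutine. The separators are related to the hop-constrained expander hierarchies of [18]. We build them using the entropy argument of [19] and, in the spirit of [21], a first-order flow method. The lower bounds use networks of the kind introduced in [22, 23, 24].

## 2 Problem Definition & Notation

We consider $Mx=b$, where $M$ is an $n\times n$ SDDM matrix. That is, $M$ is symmetric, positive definite and diagonally dominant, with non-positive off-diagonal entries. Its entries are integers of magnitude $n^{O(1)}$. Its graph $G=(V,E)$ has an edge $uv$ of weight $-M_{uv}$ whenever $M_{uv}<0$. We assume that $G$ is connected, with hop diameter $D$. The entries of $b$ are rationals of any length, with $1\le\|b\|_\infty\le n^{O(1)}$.

**Definition 1.** Let $x^\star=M^{-1}b$, $\epsilon\in(0,\frac12]$ and $\|y\|_M^2=y^{\mathsf T}My$. A vector $\tilde x$ is an *$\epsilon$-approximate solution* if $\|\tilde x-x^\star\|_M\le\epsilon\|x^\star\|_M$.

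A Laplacian system with $b\perp\mathbf 1$ reduces to this setting by adding $1$ to one diagonal entry.

Some row of $M$ has sum at least $1$, and every edge has weight at least $1$. Cauchy–Schwarz along a path to that row gives $y_v^2\le n\|y\|_M^2$, so $M\succeq n^{-2}I$. We can therefore fix $N=n^{O(1)}$, with $N\ge n$, bounding the spectral and $\infty$-norms of $M$, its principal submatrices, its Schur complements and all their inverses. Put $\nu=\lceil C\log N\rceil$. Throughout, $C$ denotes a sufficiently large constant, not always the same one, and $n$ is large.

The notation $\tilde O$ hides polylogarithmic factors, and $\hat O$ hides $n^{o(1)}$ factors.

### 2.1 Problem Definition

Node $v$ knows row $v$ of $M$, the entry $b_v$, the parameters $n$ and $\epsilon$, and the polynomial bounds above. In each synchronous round it may send one *word* of $O(\log n)$ bits to each neighbor. It must output $\tilde x_v$. Data known to all nodes are called *public*. Any $k$ words can be made public in $O(k+D)$ rounds over a breadth-first search (BFS) tree.

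We assume $B=\lceil\log_2(1/\epsilon)\rceil\le n^{O(1)}$. Each randomized subroutine succeeds with probability $1-n^{-C}$ and is called polynomially often, so a union bound covers all failures.

## 3 Background

### 3.1 Tools from Earlier Work

In a *$\rho$-congested aggregation* we are given connected node sets, called parts, with each node in at most $\rho$ of them. Each node holds an identifier and a word for each of its parts. It must learn the aggregate of the words in each of these parts, under a given commutative and associative operation. We always have $\rho\le n^{O(1)}$.

**Lemma 1** ([7]; in this form [8, Section 4 and Theorem A.9]). *There is $\tau=n^{o(1)}$ with the following property. A Laplacian system with polynomially bounded integer data on a connected graph with $\Theta(n)$ nodes can be solved to accuracy $n^{-C}$, with high probability, in $\tau$ steps. Each step is a CONGEST round or a $\tau$-congested aggregation on that graph.*

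**Lemma 2.** *The following hold, with high probability where randomness is involved.*

1. ([11]) *CONGEST algorithms that each run for $\ell$ rounds, and together send at most $q$ words over each edge, can be run jointly in $\tilde O(q+\ell)$ rounds.*
2. ([12, Theorem 1.5]) *In $\tilde O(1)$ rounds one can delete at most a quarter of the edges of a graph so that every remaining component has conductance at least $\phi=1/\mathrm{polylog}(n)$.*
3. ([13]) *In a multigraph with at most $n$ nodes, maximum degree $\Delta$ and edge expansion at least $\psi$, where $\psi\le1$, every permutation can be routed on paths of length and congestion $(\Delta\psi^{-1}\log n)^{O(1)}$.*
4. ([14, 15]) *Let $A=\sum_ja_ja_j^{\mathsf T}\succ0$ have order $k\le n$. The leverage scores $a_j^{\mathsf T}A^{-1}a_j$ sum to $k$. Keep term $j$ independently with probability $p_j\ge\min\{1,C\log n\cdot a_j^{\mathsf T}A^{-1}a_j\}$ and divide it by $p_j$. The resulting sum lies between $0.99A$ and $1.01A$.*

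### 3.2 Iterative Refinement

**Definition 2.** A *$t$-bit solve* for $A$ takes $r$ with $\|r\|_\infty\le1$ and returns $y$ with $\|y-A^{-1}r\|_\infty\le2^{-t}$. Each node holds its own entries of $r$ and $y$.

Right-hand sides of norm $N^{O(1)}$ are handled by scaling, which multiplies the error by $N^{O(1)}$. In particular, a $(B+O(\log n))$-bit solve for $M$ yields an $\epsilon$-approximate solution.

**Lemma 3.** *Let $A$ be a principal submatrix of $M$ and let $t\ge\nu$. A $t'$-bit solve for $A$ reduces to $O(1+t'/t)$ successive $t$-bit solves, each followed by sending $O(t)$ bits over each edge.*

*Proof.* Round the output $y$ of a $t$-bit solve to multiples of $2^{-t}$ and exchange it between neighbors. Each node computes its entry of $r-Ay$ exactly. This residual has norm at most $2N2^{-t}\le2^{-\lceil t/2\rceil}$. Multiply it by $2^{\lceil t/2\rceil}$ and repeat. After $j$ passes the accumulated solution has error at most $N2^{-jt/2}$. ∎

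The scale factors are fixed in advance, so this reduction needs no global communication.

## 4 High-Precision Distributed SDDM Solver

This section proves our main result.

**Theorem 1.** *Let $M$ be an SDDM matrix with polynomially bounded integer entries, and let $b$ and $B\le n^{O(1)}$ be as in Section 2. A randomized CONGEST algorithm computes an $\epsilon$-approximate solution, with high probability, in*
$$\hat O\big(\sqrt n\,B^{3/4}+n^{1/3}B+\min\{DB,n\}\big)$$
*rounds.*

**Corollary 1.** *If $b$ also has polynomially bounded integer entries, then with high probability every node learns its entry of $x^\star$ as an exact fraction in $n^{4/3+o(1)}$ rounds.*

*Proof.* The denominators divide $\det M\le N^n$. An approximation with error below $N^{-2n}/2$ therefore determines the fraction, and $B=O(n\log n)$ suffices. ∎

### 4.1 The Separator Chain

**Definition 3.** A *router of latency $\ell$* on $X\subseteq V$ is a public partition of $X$ into *groups*, together with a delivery procedure. Given any public pattern of messages within groups, in which each node sends and receives at most $q$ words, the procedure delivers them in $\hat O(q+\ell)$ rounds. It may use all edges of $G$.

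**Lemma 4.** *Let $\ell\ge n^{1/3}$ be an integer, let $k=\lceil n/\ell\rceil$, and let $X$ be a public set with $|X|\le2^{O(\sqrt{\log n})}k$. In $\hat O(k+\ell+D)$ rounds one can compute a public set $Y$ with $|Y|=\tilde O(k)$, and a router of latency $\ell$ on $X$, such that:*

*(a) nodes of $X\setminus Y$ in the same component of $G-Y$ belong to the same group;*

*(b) any $\rho$-congested aggregation with parts in $G-Y$ can then be performed in $\hat O(\rho+\ell)$ rounds.*

The proof is in Appendix A. Because the cost in (b) is additive, about $\ell$ systems can be solved for the price of one.

**Lemma 5.** *Let $A$ be the principal submatrix of $M$ on a subset of $V\setminus Y$, and let $t\ge\nu$. Then $q$ many $t$-bit solves for $A$ take $\hat O(t(q+\ell))$ rounds in total.*

*Proof.* By Lemma 3 it suffices to treat $t=\nu$. Round each right-hand side to multiples of $2^{-2\nu}$, so that it scales to a polynomially bounded integer vector.

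On each component of the graph of $A$, apply Gremban's reduction [17]. Take two copies with doubled weights, and join the two copies of $v$ by an edge whose weight is the sum of row $v$ of $A$, whenever that sum is positive. The resulting graph is connected, and its Laplacian maps $(y,-y)$ to $(2Ay,-2Ay)$. Attach $n$ dummy leaves to one vertex, so that the graph has $\Theta(n)$ vertices. Each node simulates its own copies and dummy leaves.

Run Lemma 1 on all components and all $q$ right-hand sides in lockstep, allowing both types of operation in each step. A step sends $O(q)$ words per edge and performs one $O(q\tau)$-congested aggregation in $G-Y$. By Lemma 4(b) it takes $\hat O(q+\ell)$ rounds. Half the difference between the values on the two copies gives $y$. ∎

Fix an integer $h$ with $n^{1/3}\le h\le\sqrt n+1$. Set
$$\gamma=2^{\lceil\sqrt{\log n}\rceil},\qquad \ell_i=h\gamma^i,\qquad t_i=\nu\gamma^i\qquad(0\le i\le d),$$
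where the length $d$ will satisfy $\ell_d\le\gamma n$. Thus $d=O(\sqrt{\log n})$ and $ht_i=\nu\ell_i$.

Starting from $Y_{-1}=\emptyset$, apply Lemma 4 with $\ell=\ell_i$ and $X=Y_{i-1}$ to obtain $Y_i$ and the $i$-th router. This takes $\hat O(n/h+\ell_d+D)$ rounds in total. Define
$$K_i=Y_i\cup\dots\cup Y_d\quad(0\le i\le d),\qquad F_i=K_{i-1}\setminus K_i\quad(1\le i\le d).$$
Then $F_i\subseteq Y_{i-1}\setminus Y_i$, and each of $K_i$, $F_i$ and $Y_{i-1}$ has $\hat O(n/\ell_i)$ nodes.

Let $M_i$ be the principal submatrix of $M$ on $V\setminus K_i$, and let $Z_i$ be the principal submatrix of $M_i^{-1}$ on $F_i$. Entries of $M_i^{-1}$ vanish between different components of $G-K_i$. By Lemma 4(a), $Z_i$ is therefore block diagonal with respect to the groups of the $i$-th router.

We store $Z_i$ as follows. In a group of $g$ nodes, split the members of $F_i$ into $\lfloor\sqrt g\rfloor$ sets of size $O(\sqrt g)$. This cuts the group's block into at most $g$ tiles, and we assign each tile to a different node of the group. Level $i$ is *loaded at precision $t$* if the tiles hold $O(t)$-bit entries with error at most $2^{-2t}$. It is *fully loaded* if $t=t_i$.

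**Lemma 6.** *Let $\nu\le t\le t_i$, and suppose each node of $F_i$ knows its row of $Z_i$ to within $2^{-3t}$. Then level $i$ can be loaded at precision $t$ in $\hat O(n/h+\ell_i)$ rounds. Afterwards, the stored matrix can be applied to a vector with $O(t)$-bit entries in $\hat O(\ell_i)$ rounds.*

*Proof.* During loading, each node sends and receives $O(gt)=\hat O(t_in/\ell_i)=\hat O(n/h)$ bits.

To multiply, each node sends its vector entry to the $O(\sqrt g)$ tiles that meet its column. It then receives partial sums from the $O(\sqrt g)$ tiles that meet its row. Each node handles $O(\sqrt g\,t)$ bits. Since $h\ge n^{1/3}$, we have $\sqrt g=\hat O(\sqrt{n/h})=\hat O(h)$, so this load is $\hat O(ht_i)=\hat O(\ell_i)$.

All these patterns are public, so the router delivers them within the stated bounds. ∎

### 4.2 "Crude" Solver

For $M_0$, Lemma 5 provides a $t_0$-bit solve in $\hat O(h)$ rounds. For $i\ge1$ we use Algorithm 1. In it, $J=V\setminus K_{i-1}$ and $F=F_i$, and $\tilde Z_i$ is the stored matrix.

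> **Algorithm 1: CrudeSolve$(i,t,r)$**
>
> 1. Obtain $u$ from a $2t$-bit solve of $M_{i-1}u=r_J$.
> 2. Set $y_F=\tilde Z_i(r_F-M_{FJ}u)$.
> 3. Obtain $y_J$ from a $2t$-bit solve of $M_{i-1}y_J=r_J-M_{JF}y_F$.
> 4. Return $y$.
>
> Steps 1 and 3 apply Lemma 3 to the $t_{i-1}$-bit solve of level $i-1$. Vectors are rounded to multiples of $2^{-2t}$ before multiplication by $M_{FJ}$, $\tilde Z_i$ or $M_{JF}$.

**Analysis of Algorithm 1:** The next lemma shows that a fully loaded level costs $\hat O(h)$ rounds per bit, whatever its scale.

**Lemma 7.** *Suppose levels $1,\dots,i-1$ are fully loaded, and level $i$ is loaded at precision $t$ with $\nu\le t\le t_i$. Then Algorithm 1 is a $t$-bit solve for $M_i$ and takes $\hat O(\ell_i)$ rounds.*

*Proof.* The matrix $Z_i$ is the inverse of the Schur complement of $M_i$ onto $F$. With exact operations, the algorithm is therefore block Gaussian elimination. It has a constant number of operations. Each has norm $N^{O(1)}$ and, by induction on $i$, error $N^{O(1)}2^{-2t}$. The total error is $N^{O(1)}2^{-2t}\le2^{-t}$.

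Let $T_i$ bound the cost at level $i$. Steps 1 and 3 make $O(\gamma)$ calls to level $i-1$. All other communication takes $\hat O(\ell_i)$ rounds by Lemmas 3 and 6. Hence
$$T_i\le C\gamma\,T_{i-1}+\hat O(\ell_i),$$
where neither $C$ nor the hidden factor depends on $i$. It follows that $T_i\le(i+1)C^i\,\hat O(\ell_i)$. This is $\hat O(\ell_i)$ because $i=O(\sqrt{\log n})$. ∎

**Lemma 8.** *All levels can be fully loaded in $\hat O(\min\{n/h+\ell_d^2/h,\ n\})$ rounds.*

*Proof.* Solving $M_iy=e_f$ for every $f\in F_i$ gives each node of $F_i$ its row of $Z_i$.

For the first bound, perform these solves together to $3t_i$ bits. By Lemmas 5 and 6, the solves and the loading take
$$\hat O\big(t_i(n/\ell_i+\ell_i)\big)=\hat O(n/h+\ell_i^2/h)$$
rounds.

For the second bound, treat the levels in increasing order. First load level $i$ at precision $\nu$ by Lemmas 5 and 6, in $\hat O(n)$ rounds. Now suppose it is loaded at precision $t<t_i$. By Lemmas 7 and 3, one column can be computed to $6t$ bits in $\hat O(\ell_i)$ rounds. Computing the columns one after another takes $\hat O(|F_i|\ell_i)=\hat O(n)$ rounds. We then reload at precision $\min\{2t,t_i\}$. After $O(\log n)$ repetitions the level is fully loaded. ∎

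### 4.3 "Precise" Solver

Let $K=K_d$, and let
$$S=M_{KK}-M_{K,V\setminus K}\,M_d^{-1}\,M_{V\setminus K,K}$$
be the Schur complement of $M$ onto $K$. It is again SDDM. If $K$ is empty, the steps involving $S$ are omitted.

Run Algorithm 1 with $M,M_d,K,S^{-1}$ in place of $M_i,M_{i-1},F_i,Z_i$. With all levels fully loaded, the analysis of Lemma 7 gives
$$\text{cost of a $t_d$-bit solve for $M$}\ \le\ \hat O(\ell_d)+\text{cost of a $2t_d$-bit solve for $S$}.\tag{1}$$

**Lemma 9.** *Let $t\ge\nu$, and suppose each node of $K$ knows its row of $S$ to within $2^{-4t}$. Then a $2t$-bit solve for $S$ takes $\tilde O(t(|K|+D))$ rounds.*

*Proof.* We first make public a matrix $P$ with $0.9S\preceq P\preceq1.1S$, by the recursive sampling scheme of [15]. The matrix $S$ is a non-negative combination of terms $(e_u-e_v)(e_u-e_v)^{\mathsf T}$ and $e_ue_u^{\mathsf T}$. Assign each term to one of its nodes. That node knows the coefficient to within $n2^{-4t}$, and replaces a negative estimate by zero. The estimates define a matrix $S'$ with $0.99S\preceq S'\preceq1.01S$.

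Start with $\lambda=2N$, where $\lambda I$ approximates $S'+\lambda I$ within a factor of $2$. A public constant-factor approximation of $S'+\lambda I$ lets each node estimate, within a constant factor, the leverage scores of its terms in $S'+\frac\lambda2I$. By Lemma 2(4), broadcasting $O(|K|\log n)$ sampled terms, rounded to words, gives a public approximation of the latter matrix within $1\pm0.02$. After $O(\log n)$ halvings we have $\lambda\le1/(100N)$, and the current matrix serves as $P$.

Let $\tilde S$ be the matrix of known rows. We maintain a public vector $y_j$, starting from $y_0=0$. In step $j$, each node of $K$ rounds its entry of $r-\tilde Sy_j$ to a multiple of $2^{-j}N^{-2}$ and broadcasts it. All nodes then add $P^{-1}$ times the broadcast vector to $y_j$.

Put $\delta_j=\|y_j-S^{-1}r\|_S$. We claim that $\delta_j\le N2^{-j}$ for $j\le3t$. This holds for $j=0$. If it holds for $j$, then $\|y_j\|_\infty\le N^{O(1)}$, so the broadcast vector differs from $r-Sy_j$ by at most $2\cdot2^{-j}N^{-2}$ in each entry. The map $I-P^{-1}S$ has $S$-norm at most $1/9$, and $\|P^{-1}\xi\|_S\le2N\|\xi\|_\infty$ for every $\xi$. Hence
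$$\delta_{j+1}\le\delta_j/9+4\cdot2^{-j}/N\le N2^{-j-1}.$$

The claim shows that the entries broadcast in step $j$ have magnitude $N^{O(1)}2^{-j}$, so each fits in a word. Each step thus takes $O(|K|+D)$ rounds. Finally, $y_{3t}$ has entrywise error at most $N^{3/2}2^{-3t}\le2^{-2t}$. ∎

> **Algorithm 2: PreciseSolve$(M,b,\epsilon)$**
>
> 1. Build the separator chain and fully load it (Lemmas 4 and 8).
> 2. For all $f\in K$ together, solve $M_dy=M_{V\setminus K,f}$ to $5t_d$ bits (Lemma 5). Send the results to neighbors, so that each node of $K$ learns its row of $S$ to within $2^{-4t_d}$.
> 3. Apply Lemma 3 to the $t_d$-bit solve for $M$ given by (1) and Lemma 9, until $B+O(\log n)$ bits are reached.

### 4.4 Length of the Separator Chain

*Proof of Theorem 1.* The nodes learn $D$ within a factor of $2$ from a BFS tree. If $DB\ge n$, they use Theorem 2 below, whose proof does not depend on this one. Its total cost $\hat O(n+\sqrt{nB}+n^{1/3}B)$ is within the claimed bound.

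Otherwise they run Algorithm 2 with
$$h=\big\lceil\max\{n^{1/3},\ \sqrt n\,B^{-1/4}\}\big\rceil$$
and the least $d\ge0$ for which $\ell_d\ge n/h$. Then
$$\ell_d=\hat O(n/h),\qquad |K|=\hat O(h),\qquad t_d=\hat O(n/h^2)=\hat O(\sqrt B).$$

Step 1 takes $\hat O(n^2/h^3+D)$ rounds. Step 2 takes $\hat O(t_d(|K|+\ell_d))=\hat O(n^2/h^3)$ rounds. Step 3 performs $O(1+B/t_d)$ solves of $\hat O(t_d(h+D))$ rounds each, which is $\hat O(B(h+D))$ in total. The theorem follows because $n^2/h^3\le\sqrt nB^{3/4}$ and $hB=O(\sqrt nB^{3/4}+n^{1/3}B)$. ∎

## 5 Distributed SDDM Solver with Preprocessing

When one matrix serves many right-hand sides, it pays to use a longer chain.

**Theorem 2.** *Under the assumptions of Theorem 1, there is a randomized preprocessing of $n^{1+o(1)}$ rounds that depends only on $M$ and $\epsilon$. After it, an $\epsilon$-approximate solution for any given $b$ is computed, with high probability, in $\hat O(D+\sqrt{nB}+n^{1/3}B)$ rounds.*

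*Proof.* Take $h=\lceil\max\{n^{1/3},\sqrt{n/B}\}\rceil$ and the least $d\ge0$ with $\ell_d\ge\min\{hB,n\}$. Then $h\ell_d\ge n$, so $|K|=\hat O(n/\ell_d)=\hat O(h)$.

Build and fully load the chain in $\hat O(n)$ rounds, using the second bound of Lemma 8. Compute the columns of $S$ to within $2^{-4t_d}$ one after another, by Lemmas 7 and 3. This takes $\hat O(|K|\ell_d)=\hat O(n)$ rounds. The resulting matrix has
$$O(|K|^2t_d)=\hat O\big(n^2/(h\ell_d)\big)=\hat O(n)$$
bits, and we make it public.

For a $2t_d$-bit solve for $S$, the nodes now broadcast the right-hand side to $4t_d$ bits and solve locally. The error is $N^{O(1)}2^{-4t_d}$, and the cost is $O(|K|t_d+D)=\hat O(\ell_d+D)$. By (1) and Lemma 3, a vector $b$ costs
$$O(1+B/t_d)\cdot\hat O(\ell_d+D)$$
rounds.

If $\ell_d\ge hB$, then $t_d\ge B$ and $\ell_d\le\gamma hB$, so this is $\hat O(hB+D)$. Otherwise $D\le n\le\ell_d<hB$, and it is $\hat O(\ell_d+B\ell_d/t_d)=\hat O(hB)$. Finally, $hB=O(\sqrt{nB}+n^{1/3}B)$. ∎

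## 6 Lower Bounds

**Theorem 3.** *Consider CONGEST algorithms that return an $\epsilon$-approximate solution with probability at least $2/3$, on SDDM matrices of order $\Theta(n)$ with polynomially bounded integer entries and right-hand sides with entries in $\{-1,0,1\}$. Let $B\ge C\log n$.*

*(a) If $B\le n$, then $\Omega(\sqrt{nB}/\log^2n)$ rounds are needed on a network of diameter $O(\log n)$, even when $M$ is public.*

*(b) If $D\ge C\log n$ and $DB^3\le n^{2/3}$, then $\Omega(DB/\log^2n)$ rounds are needed on a network of diameter at most $D$, when each node initially knows only its own row of $M$ and the topology.*

The proof is in Appendix B. Part (b) rests on a form of pointer chasing [25] in which the pointers are unit vectors and the tables are rotations. Iterated matrix-vector products over $\mathbb F_2$ were studied in [26].

There is also a bound of $\Omega(D)$ for public $M$. Take a path, padded with leaves, add $1$ to its Laplacian at one end, and place $\pm1$ in $b$ at that end. The solution is $\pm\mathbf 1$, and the other end must learn the sign. Together these bounds give the following.

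**Corollary 2.** *Let $B\ge C\log n$, and consider networks of diameter at most $D$, where $C\log n\le D<n$. Up to $n^{o(1)}$ factors, the cost per right-hand side in Theorem 2 is optimal when $B\le n^{1/3}$, and Theorem 1 is optimal when $\sqrt nB^{-1/4}\le D\le n^{2/3}B^{-3}$.*

## 7 Discussion & Conclusions

Theorem 1 is never worse than the bound of [7] by more than an $n^{o(1)}$ factor. It is polynomially better when $B\ge n^{\Omega(1)}$ and $D\le n^{1/2-\Omega(1)}$. For example, with $B=\sqrt n$ and $D\le n^{3/8}$, the cost falls from $n^{1+o(1)}$ to $n^{7/8+o(1)}$. On particular topologies with good shortcuts, the bound of [8] can still be smaller.

Collecting an integer system at one node takes $O(|E|)$ rounds. Corollary 1 beats both this and [7] whenever $|E|\ge n^{4/3+\Omega(1)}$.

Two gaps remain. For a single system on a network of small diameter with $B\le n^{2/3}$, the factor multiplying $\sqrt n$ lies between $B^{1/2}$ and $B^{3/4}$, and we do not determine it. We also have no lower bound matching the term $n^{1/3}B$, which comes from the tiled multiplication in Lemma 6.

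## Appendix A: Proof of Lemma 4

We establish three claims and then combine them. For a labeling $\lambda$ of $V$, let $\partial\lambda$ be the set of edges whose ends have different labels. For $U\subseteq V$, let $\partial U$ be the set of edges leaving $U$.

**Claim 1.** *In $\tilde O(D)$ rounds one can compute capacities $c_e\in[0,3]$, of total $\Lambda=O(n\log n)$ and at least $1$ on a BFS tree, such that every set $\partial\lambda$ has a vertex cover of size $\tilde O(c(\partial\lambda))$.*

*Proof.* Initially all edges are active and have capacity zero. For $\Delta=2^{\lceil\log_2n\rceil},\dots,4,2$, run a phase that begins with at most $n\Delta$ active edges.

In a phase, add $1/\Delta$ to the capacity of each active edge, and apply Lemma 2(2) to the active edges. Call a node *heavy* if its degree in its resulting component is at least $\Delta/4$. Deactivate every component edge with two heavy ends. At most $n\Delta/4$ active edges were deleted by the decomposition, and at most $n\Delta/4$ component edges have an end that is not heavy. So at most $n\Delta/2$ edges remain active.

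Finally, add $1$ to the capacity of each of the at most $n$ edges still active, and of each tree edge. The bounds on $c_e$ and $\Lambda$ follow.

Fix $\lambda$. Consider a component of phase $\Delta$ that contains $a$ edges of $\partial\lambda$. Its label classes, other than one of largest volume, have total volume at most $2a/\phi$. They therefore contain at most $8a/(\phi\Delta)$ heavy nodes. These nodes cover the edges of $\partial\lambda$ deactivated in this component. The sum of $a/\Delta$ over all components and phases is at most $c(\partial\lambda)$. Edges that were never deactivated have capacity at least $1$, and we cover each by one endpoint. ∎

**Claim 2.** *Let $A,A'\subseteq V$ be disjoint, and let $\log^2n\le s\le n$. In $\tilde O(n/s+D)$ rounds one can find one of the following:*

*(i) a set $U$ with $c(\partial U)+|A\setminus U|+|A'\cap U|\le6s$;*

*(ii) at least $s/(C\log n)$ paths from $A$ to $A'$, with distinct endpoints, length $\tilde O(n/s)$ and edge congestion $O(\log n)$.*

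*Proof.* Orient the edges of positive capacity and ignore the others. For $y\in[0,1]^V$ and $g\in[-1,1]^E$, put
$$\Phi(y,g)=\sum_{e=(u,v)}c_eg_e(y_u-y_v)+\sum_{v\in A}(1-y_v)+\sum_{v\in A'}y_v .$$
For $z=(y,g)$, use the norm $\|z\|^2=\sum_vd_vy_v^2+\sum_ec_eg_e^2$, where $d_v=\sum_{e\ni v}c_e$. The domain has squared diameter at most $6\Lambda$. By Cauchy–Schwarz, the field $\Psi=(\nabla_y\Phi,-\nabla_g\Phi)$, taken in this inner product, is $\sqrt2$-Lipschitz.

Run the extragradient iteration
$$w_j=\Pi\big(z_j-\tfrac12\Psi(z_j)\big),\qquad z_{j+1}=\Pi\big(z_j-\tfrac12\Psi(w_j)\big),$$
where $\Pi$ clips each coordinate to its range. The standard one-step inequality [20] states that for every $z$ in the domain,
$$\langle\Psi(w_j),w_j-z\rangle\le\|z_j-z\|^2-\|z_{j+1}-z\|^2 .$$
If $w_j=(y',g')$, the left side equals $\Phi(y',g)-\Phi(y,g')$. Rounding all iterates to multiples of $n^{-10}$ changes each inequality by $o(1)$, and lets an iteration run in $O(1)$ rounds. Summing the inequalities shows that the average $(\bar y,\bar g)$ of $O(\Lambda/s)$ points $w_j$ satisfies
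$$\max_g\Phi(\bar y,g)\le\min_y\Phi(y,\bar g)+s .$$

The left side is the expected cost, as measured in (i), of the set $\{v:\bar y_v>\theta\}$ for a uniform $\theta\in[0,1]$. The nodes compute this value over the BFS tree. If it is at most $3s$, the best of $O(\log n)$ random thresholds gives (i).

Otherwise $\min_y\Phi(y,\bar g)>2s$. Regard $c_e\bar g_e$ as a flow, reoriented so that its values $f_e$ are non-negative. Let $\mathrm{in}(v)$ be the inflow at $v$, plus $1$ if $v\in A$. Let $\mathrm{out}(v)$ be the outflow, plus $1$ if $v\in A'$. Minimizing coordinatewise gives
$$|A|-\sum_v\big(\mathrm{in}(v)-\mathrm{out}(v)\big)^+>2s .$$

Put $\mu_v=\max\{\mathrm{in}(v),\mathrm{out}(v)\}$, and start an independent token at each node of $A$. A token at $v$ takes an outgoing edge $e$ with probability $f_e/\mu_v$. If $v\in A'$, it finishes with probability $1/\mu_v$. With the remaining probability it dies.

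By induction on the number of steps, the expected number of visits to $v$ is at most $\mathrm{in}(v)\le\mu_v$. In expectation, therefore, edge $e$ is traversed at most $c_e$ times, at most one token finishes at each node, and at most $\sum_v(\mathrm{in}(v)-\mathrm{out}(v))^+$ tokens die.

Discard tokens that need more than $\Lambda/s$ moves. This loses at most $s$ tokens in expectation, so at least $s$ finish in expectation. By Chernoff bounds, at least $s/2$ finish, $O(\log n)$ finish at any one node, and $O(\log n)$ distinct tokens use any one edge. In particular, each move takes $O(\log n)$ rounds. Keep one finished token per node of $A'$. Turn its walk into a path by following its last exit from each node. This gives (ii). ∎

In the next claim, the groups of a router have distinct names. A node of $X$ is *misplaced* if its label differs from the name of its group.

**Claim 3.** *Let $X$ be public, with $|X|\le k\le n$, and let $1\le\beta\le2^{O(\sqrt{\log n})}$. In $\hat O(k+n/k+D)$ rounds one can compute a router of latency $n/k$ on $X$, and a labeling $\lambda$ of $V$, such that $c(\partial\lambda)$ plus the number of misplaced nodes is at most $k/\beta$.*

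*Proof.* Put $r=\lceil\log_2n\rceil$ and $s=k/(6r\beta)$. If $s<\log^2n$, then $k=\hat O(1)$. In that case use one group and one label, and route by broadcast in $O(qk+D)=\hat O(q+n/k)$ rounds.

Otherwise put $s'=s/(C\log n)$ and $\psi=s'/(4kr)$. Maintain a public multigraph $H$ on $X$, initially empty, and repeat the following steps.

1. Start with the single group $X$. While some group has a subset $Q$ of at most half its size, joined to the rest of the group by fewer than $\psi|Q|$ edges of $H$, split off $Q$. All nodes do this locally by the same rule. Name the groups by distinct $r$-bit strings.
2. For each bit position, apply Claim 2. Take $A$ to be the nodes of $X$ whose group name has a $1$ there, and $A'=X\setminus A$.
3. If some call returns paths, add the matching of their endpoints to $H$, make it public, and repeat. Otherwise stop.

On stopping, label each node by its membership bits in the $r$ returned sets. The total cost is at most $6sr=k/\beta$.

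We bound the number of repetitions by the entropy argument of [19]. Give each $x\in X$ a distribution $p_x$, initially the point mass at $x$. Whenever an edge $uv$ is added to $H$, replace both $p_u$ and $p_v$ by their average.

Fix a repetition. Each node is on the smaller side of at most $r$ splits, so at most $\psi kr=s'/4$ edges of $H$ join different groups. Let $a_x$ be the mass of $p_x$ outside the current group of $x$. Replay the earlier averaging steps with these groups fixed. An edge within a group preserves $\sum_xa_x$, and any other edge raises it by at most $1$. Hence $\sum_xa_x\le s'/4$.

The new matching has at least $s'$ pairs, each joining different groups. At least $s'/2$ of them satisfy $a_u+a_v\le1/2$. For such a pair, $p_u$ and $p_v$ have total variation distance at least $1/2$. By Pinsker's inequality, averaging them raises the sum of their entropies by at least $1/4$. No averaging step lowers this sum, and the total entropy is at most $k\ln n$. So there are at most $8k\ln n/s'=\tilde O(\beta)$ repetitions, which gives the running time.

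At the end, $H$ has maximum degree $\tilde O(\beta)$. Each group induces a subgraph of edge expansion at least $\psi=1/\tilde O(\beta)$. The edges of $H$ are paths in $G$, of length $\hat O(n/k)$ and total congestion $\hat O(1)$.

A pattern of load $q$ splits into $q$ partial permutations of each group. By Lemma 2(3), all nodes can compute the same routes in $H$, with $\hat O(1)$ hops and $\hat O(q)$ words per edge. Pipelining along the paths in $G$ performs each hop in $\hat O(q+n/k)$ rounds. ∎

*Proof of Lemma 4.* Start with $Y=\emptyset$. For each labeling $\lambda$ computed below, find a maximal matching in $\partial\lambda$ in $O(\log n)$ rounds [27], and add its endpoints to $Y$. By Claim 1 this adds $\tilde O(c(\partial\lambda))$ nodes. It also makes $\lambda$ constant on every component of $G-Y$.

**Property (a).** Choose $\beta\ge1$ with $|X|\le\beta k$ and $\beta\le 2^{O(\sqrt{\log n})}$. Apply Claim 3 to $X$ with size bound $\beta k$ and parameter $\beta$, and add the misplaced nodes to $Y$. This adds $\tilde O(k)$ nodes and gives (a).

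**Preparation for (b).** We work in stages, with a set $U$ of unsettled nodes that is initially $V$. Fix an Euler tour of the BFS tree, and identify each node with its first occurrence in the tour.

While $|U|>k$, cut the tour after every $\ell$-th position and after every $\lceil|U|/k\rceil$-th node of $U$. Prefix sums on the tree do this in $O(D)$ rounds, and produce at most $4k$ intervals. The first node of $U$ in an interval, if there is one, is its *leader*. Apply Claim 3 to the leaders, with size bound $4k$ and $\beta=32$.

Call an interval *spoiled* if its leader is misplaced or it traverses an edge of $\partial\lambda$. Tree edges have capacity at least $1$ and occur twice in the tour, so at most $k/4$ intervals are spoiled. These contain at most $|U|/2$ nodes of $U$. Settle all other nodes of $U$ in this stage.

After $O(\log n)$ stages we have $|U|\le k$. Add $U$ to $Y$, and make $Y$ public. The bounds on $|Y|$ and on the construction time follow.

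A node settled in a stage carries, as its label in that stage, the name of its leader's group. Hence nodes that lie in one component of $G-Y$ and were settled in the same stage have their leaders in the same group.

**Aggregation.** Neighbors first exchange their part identifiers, in $O(\rho)$ rounds. Mark each pair of a node and a part containing it independently, with probability $C\log n/\ell$. Within each part, grow BFS trees to depth $\ell$ from the marked nodes, and call these trees *cells*.

In a part of at least $\ell$ nodes, every node has at least $\ell$ nodes of the part within distance $\ell$. With high probability, the cells therefore cover the part. A smaller part is also covered, unless it has no mark. In that case it elects a root by flooding the smallest of random priorities for $\ell$ rounds. Each node forwards only new minima, of which it sees $O(\log n)$ with high probability. The part then aggregates over a BFS tree. By Lemma 2(1), these operations and aggregation within all cells take $\tilde O(\rho+\ell)$ rounds.

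The *class* of a cell is the stage in which its marked node was settled. Each marked node sends its part identifier and cell aggregate along the tour to its leader. An interval has at most $\ell$ nodes, so it carries $O(\rho\log n)$ such records with high probability. All records with the same part and class arrive in one group of that stage's router.

Each group pads its records to the same number per node and sorts them by part identifier with a bitonic sorting network. It combines records with equal identifiers by segmented prefix computations, and returns the results by undoing the swaps. These are $\tilde O(1)$ public patterns of load $\tilde O(\rho)$. The results then travel back to the cells. So in $\hat O(\rho+\ell)$ rounds we can aggregate over all cells of a given part and class, simultaneously for all parts and classes.

It remains to combine the $O(\log n)$ class aggregates of each part. For each of its parts, a node keeps a table of the class aggregates it knows. Alternately merge tables across the edges of the part, and within each class by the procedure above. The part is connected, so after $O(\log n)$ alternations every table is complete. Each node combines its table locally, which proves (b). ∎

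## Appendix B: Proof of Theorem 3

In both constructions, long paths come in pairs with signs $+$ and $-$, and a binary tree keeps the diameter small. Exchanging all signs preserves $M$ and negates $b$. The solution therefore vanishes on the tree and takes opposite values on paired paths. By Section 2, an $\epsilon$-approximate solution has entrywise error at most $n^{O(1)}2^{-B}$.

### Part (a)

Put $t=\lfloor B/4\rfloor$, $\ell=\lceil\sqrt{nt}\rceil$, $\Gamma=\lceil\sqrt{n/t}\rceil$ and $p=t+\ell$. Take $\Gamma$ pairs of paths, with positions $1,\dots,p$. The edge between positions $j$ and $j+1$ has weight $w_j=1$ for $j\le t$, and $w_j=2p^2$ otherwise.

Add a balanced binary tree with unit weights and leaves $1,\dots,p$ in order. Join leaf $j$ to position $j$ of every path by an edge of weight $2$. Let $M$ be the Laplacian of this graph, plus $1$ at the root. There are $\Theta(n)$ nodes, and the diameter is $O(\log n)$.

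A nonzero string of $\Gamma t$ bits defines $b$. Each positive path receives $t$ of the bits at its first $t$ positions, and its partner receives their negatives. All other entries are zero.

Let $A$ be the principal submatrix of $M$ on one path, and let $a=A^{-1}e_p$, a positive vector. The solution at the last node of a positive path is $\sum_{j\le t}a_jb_j$. Summing the first $j$ rows of $Aa=e_p$, and then all rows, gives
$$w_j(a_{j+1}-a_j)=2\sum_{i\le j}a_i\quad(j<p),\qquad 2\sum_{i\le p}a_i=1 .$$
So $a$ is increasing and $a_p\ge1/(2p)$. For $j\le t$, induction gives $3a_j\le a_{j+1}\le4a_j$. For $j>t$ we have $a_{j+1}\le(1+1/p)a_j$. Hence $a_1\ge4^{-t}/(2ep)$.

Different bit strings on a path give end values at least $a_1/2\ge2^{-B/2}/(4ep)$ apart. Since $B\ge C\log n$, correct outputs at position $p$ determine all $\Gamma t$ bits.

Suppose the algorithm takes $T<\ell$ rounds. Fix its random bits so that it succeeds on at least two thirds of the strings. Let $Q_j$ consist of the path nodes at positions above $t+j$, the leaves numbered above $t+j$, and the ancestors of these leaves. The initial states in $Q_0$ do not depend on the string.

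Every neighbor of $Q_j$ outside $Q_{j-1}$ is a child of an ancestor of leaf $t+j$. So the states in $Q_j$ after round $j$ are determined by the states in $Q_{j-1}$ after round $j-1$, together with $O(\log n)$ words. The outputs at position $p$ therefore take at most $2^{O(T\log^2n)}$ values. It follows that $T=\Omega(\Gamma t/\log^2n)$. Both $\ell$ and $\Gamma t$ are $\Omega(\sqrt{nB})$, which proves (a). ∎

### Part (b)

Let $A_1,\dots,A_R$ be independent Haar-random matrices in $SO(m)$. Alice holds those of odd index and Bob those of even index. Put $v_0=e_1$ and $v_j=A_jv_{j-1}$. In an *exchange*, both players send a message simultaneously. We write $|\cdot|$ for the Euclidean norm.

**Claim 4.** *Suppose a deterministic protocol has $R-1$ exchanges, with fixed message lengths totalling at most $s^2$ bits, where $1\le s\le m$ is an integer. Suppose the player who does not hold $A_R$ outputs a unit vector $z$. Then $\mathbb E\langle z,v_R\rangle^2=O(R^2s/m)$.*

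*Proof.* Let $\mathcal F_j$ consist of $A_1,\dots,A_j$ and the first $j$ exchanges. By the rectangle property of protocols, the two inputs are independent given $\mathcal F_j$. Define
$$\theta_j^2=\mathbb E\,\max_P\,\mathbb E\big[\,|Pv_{j+1}|^2\ \big|\ \mathcal F_j\big],$$
where $P$ ranges over orthogonal projections of rank at most $s$. Then $\theta_0^2=s/m$. Conditional independence gives $\mathbb E\langle z,v_R\rangle^2\le\theta_{R-1}^2$. It therefore suffices to show that $\theta_{j+1}\le\theta_j+O(\sqrt{s/m})$.

Say Alice holds $A_{j+1}$ and Bob holds $A=A_{j+2}$. Let $\mathcal G$ consist of $\mathcal F_j$ and Bob's next message. Given $\mathcal G$, Alice's input is independent of $A$, and has the same law as it has given $\mathcal F_j$. Passing from $\mathcal G$ to $\mathcal F_{j+1}$ reveals only functions of Alice's input, so it does not change the law of $A$. Thus, for fixed $\mathcal G$, the optimal projection in $\theta_{j+1}$ is a function $P(v_{j+1})$.

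Given $\mathcal G$, draw $s$ independent copies $w_1,\dots,w_s$ of $v_{j+1}$, independently of $A$. Write $w_i=w_i'+w_i''$, where $w_i'$ is the projection of $w_i$ onto the span of the earlier copies. Then $\mathbb E|w_i'|^2\le\theta_j^2$. Put
$$\varphi(A)^2=\sum_i|P(w_i)Aw_i''|^2 .$$
Minkowski's inequality gives
$$\theta_{j+1}=\Big(\mathbb E\,\frac1s\sum_i|P(w_i)Aw_i|^2\Big)^{1/2}\le\theta_j+\big(\mathbb E\,\varphi(A)^2/s\big)^{1/2}.$$

The vectors $w_i''$ are orthogonal and have length at most $1$. So $\varphi$ is $1$-Lipschitz in the Frobenius norm, and its mean square under Haar measure is at most $s^2/m$. Concentration on $SO(m)$ [28, Chapter 5] states that such a function exceeds its mean by $u$ with probability at most $e^{-\Omega(mu^2)}$.

Let $\pi$ be the probability, given $A_1,\dots,A_j$, of the messages recorded in $\mathcal G$. The law of $A$ given $\mathcal G$ has density at most $1/\pi$ with respect to Haar measure. Integrating the tail bound gives
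$$\mathbb E[\varphi(A)^2\mid\mathcal G,w_1,\dots,w_s]=O\big((s^2+\log(1/\pi))/m\big).$$
Finally, $\mathbb E\log_2(1/\pi)$ is the conditional entropy of at most $s^2$ bits. So $\mathbb E\varphi(A)^2=O(s^2/m)$, as required. ∎

**The network.** For a small constant $c>0$, put
$$R=\lfloor cB/\log n\rfloor,\quad \Delta=\lfloor cD/\log n\rfloor,\quad q=2(R-1),\quad p=q\Delta .$$
The hypotheses give $R\ge2$ and $\Delta\ge1$. Put $s=\lceil C\sqrt p\log n\rceil$, $m=\lceil CR^2s\rceil$ and $W=n^{10}$.

For $0\le j\le R$, $1\le i\le m$ and $\sigma=\pm1$, take a path $(j,i,\sigma)$ with positions $0,\dots,p$ and edge weights $W^5$. The paths with first index $j$ form *layer* $j$. Position $0$ is Alice's end and position $p$ is Bob's. For $j\ge1$, at the end belonging to the holder of $A_j$, join $(j,i,\sigma)$ to $(j-1,i',\sigma')$ by an edge of weight
$$W+1+\sigma\sigma'\,\mathrm{round}\big(W[A_j]_{ii'}\big).$$

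Add a balanced binary tree with leaves $0,\dots,q$ in order, and call its nodes *hubs*. Subdivide each tree edge with $\Delta$ new nodes. Join leaf $a$ to position $a\Delta$ of every path. All these edges have unit weight. The number of nodes so far is
$$O(Rmp)=O\big((R^3\Delta)^{3/2}\log n\big)=o(n),$$
because $DB^3\le n^{2/3}$. Pad the graph to $n$ nodes with pendant nodes at the root. Its diameter is $O(\Delta\log n)\le D$.

Let $M$ be the Laplacian, plus $W^3$ at position $0$ of every path. Let $b$ equal $\sigma$ at position $0$ of path $(0,1,\sigma)$, and zero elsewhere.

**The solution encodes $v_R$.** The principal submatrix of $M$ on one path is a path Laplacian plus a non-negative diagonal of total $\Sigma=W^3+O(nW)$. A unit current injected at any of its nodes creates potentials that differ by at most $p/W^5$. Their average, weighted by the diagonal, is $1/\Sigma$. So every entry of the inverse of this submatrix is $W^{-3}(1+O(n/W^2))$.

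Let $\mu_j$ be the largest magnitude of the solution in layer $j$, and put $\mu_{R+1}=0$. By antisymmetry, path $(j,i,+)$ is coupled to $(j-1,i',+)$ with coefficient $2\,\mathrm{round}(W[A_j]_{ii'})$. Hence $\mu_j\le O(n/W^2)(\mu_{j-1}+\mu_{j+1})$ for $j\ge1$. Downward induction gives $\mu_j\le O(n/W^2)\mu_{j-1}$.

It follows that, at every position, the vector of values on the positive paths of layer $j\ge1$ equals
$$2W^{-2}(A_j\xi+\eta),\qquad \|\eta\|_\infty=O(n/W)\,\mu_{j-1}.$$
Here $\xi$ is the corresponding vector of layer $j-1$, at the end belonging to the holder of $A_j$.

Divide layer $j$ by $\zeta_j=W^{-3}(2W^{-2})^j$. Let $\delta_j$ be the largest Euclidean distance of the result from $v_j$, over all positions. Then $\delta_0=O(n^2/W)$, and since $A_j$ is orthogonal,
$$\delta_j\le\delta_{j-1}+O(n^2/W)(1+\delta_{j-1}).$$
Thus $\delta_R=o(1)$. For small $c$, the entrywise error $n^{O(1)}2^{-B}$ is at most $\zeta_R/n$. Normalizing correct outputs of layer $R$, at either end, therefore gives a unit vector $z$ with $\langle z,v_R\rangle=1-o(1)$.

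**Simulation.** Suppose the algorithm takes at most $(R-1)\Delta=p/2$ rounds. Following the approach of [24], divide these into $R-1$ phases of $\Delta$ rounds.

After round $\rho$, Alice maintains the states of the path nodes at positions at most $p-1-\rho$. During phase $j$ she also simulates the leaves $0,\dots,q-j$, their ancestors, the subdivided edges between these hubs, and the pendant nodes. Bob does the same from the other end.

In phase $j$, a path node that Alice must update is adjacent only to leaves numbered at most $q-j$. These leaves are adjacent only to positions at most $p-j\Delta$, whose previous states she knows. So she lacks only the messages arriving along $O(\log n)$ subdivided edges, each leading to a child hub that she does not simulate.

Information needs $\Delta$ rounds to cross such an edge. It therefore suffices for her to know what the child hub sent into it in earlier phases. All leaves below that hub are numbered above $q-j\ge j$, so Bob has simulated it throughout. Before phase $j$, he sends her what each such hub sent upward in phase $j-1$. She already has its older messages, from her own simulation or from earlier exchanges. Alice does the same for Bob.

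This protocol has $R-1$ exchanges and $O(p\log^2n)\le s^2$ bits. Each player learns the outputs at his or her own end. Some fixing of the random bits therefore gives $\mathbb E\langle z,v_R\rangle^2\ge2/3-o(1)$. Claim 4 bounds this quantity by $O(R^2s/m)\le1/4$, a contradiction. The algorithm thus needs more than $(R-1)\Delta=\Omega(DB/\log^2n)$ rounds. ∎
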